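\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,times}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{open}{Open Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Loss}{\mathtt{L}}
\newcommand{\eps}{\varepsilon}

\title{List Sample Compression and Hat Guessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A list learner answers each query with a few labels and succeeds if one of them is correct. Hanneke, Moran, and Waknine proved that in this model learnability does not imply sample compression. The implication fails for lists of two labels out of three, and allowing longer lists in the reconstruction does not restore it. Their proof rests on a superpolynomial lower bound for the Alon--Saks--Seymour problem, which they amplify by a direct sum argument.

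We give a short proof from first principles. The examples are the views of the players in a hat guessing game on a tournament. Learnability holds because one of any two players sees the other, and compression is ruled out by a union bound. The proof also gives stronger statements: $k+1$ labels suffice against lists of size $k$, a single PAC learnable class defeats every list size, and the optimal compression size on $n$ examples is $(1+o(1))\log_2 n$. We also give a short entropy proof of the same authors' equivalence between list learnability and uniform convergence.
\end{abstract}

\section{Introduction}

In list learning a predictor assigns $k$ labels to each instance, and it errs only when the true label is not among them. The model suits tasks with ambiguous labels, and it is also a useful tool for ordinary classification. \citet{BCDMY22} used it to characterize multiclass learnability, and \citet{CP23} then characterized list learnability itself.

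Two basic explanations of why a class can be learned are sample compression \citep{LW86} and uniform convergence \citep{VC71}. For ordinary classification with finitely many labels, each of them applies to every learnable class. \citet*{HMW24} discovered that lists separate the two: uniform convergence is still equivalent to learnability, but sample compression is not. Their counterexamples depend on deep results in communication complexity. The purpose of this paper is to show that an elementary construction suffices.

\subsection{Our Contribution}
We state the results here and defer the formal definitions to Section~\ref{sec:defs}.

\subsubsection{Sample Compression}
A $k$-list sample compression scheme keeps a bounded number of examples from a sample. From these alone it must produce lists of size $k$ that contain all the labels of the sample. For $k=1$, every learnable class over a finite label space has such a scheme \citep{MY16,DMY16}. We look for a direct answer to the following question.
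\begin{center}
\emph{What prevents a list learnable class from being compressed?}
\end{center}
Our answer is that a tournament has at most one vertex with no incoming arc, and yet it may have no small dominating set. The first fact will make our classes learnable, and the second will make them incompressible.

\begin{framed}
\begin{theorem}[$2$-Learnability vs.\ $k$-Compressibility]\label{t:finite}
For every $k\ge1$, some class $\C_k$ with labels $\{0,1,\dots,k\}$ has both of these properties:
\begin{enumerate}
\item It is $2$-list PAC learnable, with expected error at most $\frac1{n+1}$ from $n$ examples.
\item It admits no $k$-list sample compression scheme of finite size.
\end{enumerate}
\end{theorem}
\begin{theorem}[$1$-Learnability vs.\ $k$-Compressibility]\label{t:infinite}
Some class $\C_\infty$ with countably many labels has both of these properties:
\begin{enumerate}
\item It is ($1$-list) PAC learnable, with expected error at most $\frac1{n+1}$ from $n$ examples.
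\item For every $k\ge1$, it admits no $k$-list sample compression scheme of finite size.
\end{enumerate}
\end{theorem}
\end{framed}

The case $k=2$ of Theorem~\ref{t:finite} is the three-label counterexample of \citet[Theorem~1]{HMW24}. The general case is their Theorem~2, with the number of labels reduced from exponential in $k$ to $k+1$. This is optimal, because with $k$ labels one can list them all. Theorem~\ref{t:infinite} implies their Theorem~3, in which the class depends on $k$. They also remark that schemes of size $o(\log n)$ can be excluded, and Proposition~\ref{p:size} proves this for our classes with the exact leading constant.

\paragraph{Earlier Proofs.}
The previous route to these results has three stages. The first is a superpolynomial gap between the chromatic number and the biclique partition number of a graph \citep{Goos15,BBGJK21}, obtained by lifting a query lower bound to communication complexity. In the second, \citet{AHHM21} turn this gap into a learnable partial concept class that has no small disambiguation, and hence no finite compression scheme. \citet{Pab24} deduced the case $k=1$ of Theorem~\ref{t:infinite} from this class. In the third, \citet{HMW24} reach longer lists by a direct sum lemma for covers, and keep the label space finite by a Sauer--Shelah--Perles argument.

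\citet{Pab26} recently gave a new and optimal treatment of the first stage, which yields an $\Omega(\log n)$ compression bound for $k=1$. It still goes through unambiguous DNFs and a lifting theorem, proved there by spectral methods. \citet{BKT26} use Ramsey theory to obtain partial classes with no disambiguation of finite VC dimension. That is a different obstruction, since one of their classes has disambiguations of linear size on every finite set.

Our proof replaces all three stages. It is contained in Sections~\ref{sec:construction}--\ref{sec:main} and uses no outside result.

\subsubsection{Uniform Convergence}
The remaining headline result of \citet[Theorem~4]{HMW24} has a short proof too.
\begin{framed}
\begin{theorem}[List Learnability vs.\ Uniform Convergence]\label{t:uc}
For a class of $k$-list functions with finitely many labels, $k$-list PAC learnability, agnostic $k$-list PAC learnability, and uniform convergence are equivalent.
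\end{theorem}
\end{framed}
The original proof combines inclusion--exclusion over a random code, a Sauer--Shelah--Perles lemma for lists, and the characterization of list learnability by the DS dimension. We replace these by one entropy computation. We do not recover the accompanying rates in terms of the DS dimension; for sharper bounds of that kind see \citet{HMMS26}.

\paragraph{Organization.}
Section~\ref{sec:defs} fixes the definitions, and Section~\ref{sec:overview} explains the ideas and their sources. The compression results are proved in Section~\ref{sec:compression} and Theorem~\ref{t:uc} in Section~\ref{sec:uc}. Section~\ref{sec:open} closes with an open question.

\section{Basic Definitions}\label{sec:defs}
We work with the definitions of \citet{HMW24}. We write $\N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$.

\subsection{Generalization}
Fix a domain $\X$ and a label space $\Y$. A \emph{$k$-list function} is a map $h:\X\to\binom{\Y}{k}$. Ordinary functions are identified with $1$-list functions. When we describe a shorter list, it is understood to be padded arbitrarily.

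A \emph{sample} $S$ is a finite sequence of \emph{examples} $(x,y)\in\X\times\Y$. We write $\Loss_S(h)$ for the fraction of its examples with $y\notin h(x)$, and $\Loss_\D(h)$ for the probability of that event when $(x,y)\sim\D$. If $\Loss_S(h)=0$ then $h$ is \emph{consistent} with $S$. A sample is \emph{realizable} by a class $\C$ if some $c\in\C$ is consistent with it. A distribution is realizable if its i.i.d.\ samples of every size are almost surely realizable.

\begin{definition}[List PAC Learnability]
A class $\C$ is \emph{$k$-list PAC learnable} if there are a rule $\A$, mapping samples to $k$-list functions, and numbers $\eps_n\to0$ such that
\[
\E_{S\sim\D^n}\bigl[\Loss_\D(\A(S))\bigr]\le\inf_{c\in\C}\Loss_\D(c)+\eps_n
\]
for all $n$ and all realizable $\D$. It is \emph{agnostically} $k$-list PAC learnable if this can be achieved for all $\D$.
\end{definition}

\begin{definition}[Uniform Convergence]
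A class $\C$ has \emph{uniform convergence} if
$\sup_\D\E_{S\sim\D^n}\bigl[\sup_{c\in\C}|\Loss_\D(c)-\Loss_S(c)|\bigr]\to0$ as $n\to\infty$.
\end{definition}

\subsection{List Sample Compression}
\begin{definition}[List Compressibility]
A \emph{$k$-list sample compression scheme of size $d$} for $\C$ is a map $\rho$ from samples to $k$-list functions with the following property. For every realizable sample $S$ there is a $d$-tuple $S'$ of examples of $S$, in any order and with repetitions allowed, such that $\rho(S')$ is consistent with $S$. In a scheme of \emph{variable size} $d(n)$, the length of $S'$ may depend on the length $n$ of $S$.
\end{definition}
We may assume $d\ge1$, since $\rho$ can ignore its input.

Theorems~\ref{t:finite} and~\ref{t:infinite} also hold under the agnostic definitions. An agnostic compression scheme is in particular a scheme in the above sense, and every $k$-list PAC learnable class of functions is agnostically $k$-list PAC learnable \citep{CP23}. The rate $\frac1{n+1}$ refers to realizable distributions.

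\section{Technical Overview}\label{sec:overview}

\subsection{Sample Compression Schemes}
Place a player on each vertex of a tournament and give each player a colored hat. A player sees the hats of her out-neighbors. An instance consists of the name of a player and everything she sees, and its label is the color of her own hat.

Among any $n+1$ players, at most one is seen by none of the others. So the label of a test point can almost always be read from the training points. A compressor has a harder job, because it must account for every player. There are tournaments in which any $d$ players leave some other player unseen. We replace each vertex by a queue of $m$ players, each of whom sees those ahead of her. Then any $d$ players leave a whole queue unseen. If the hats are random among $k+1$ colors, lists reconstructed from these $d$ players are correct on that queue with probability at most $(\frac{k}{k+1})^m$. The number of ways to choose $d$ players is only polynomial in $m$.

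\paragraph{Why Covers Are Not Needed.}
The earlier proofs count all the messages that a compressor could send. This yields a cover of the class whose size is polynomial in the size of the \emph{domain}, and the hard part is to show that no such cover exists. We count only the \emph{positions} in the sample that the compressor could select. The examples at those positions carry a great deal of information, but none of it concerns the unseen queue.

\paragraph{Sources of the Ingredients.}
Tournaments without small dominating sets are due to \citet{Erdos63}, who answered a question of Sch\"utte. Hat guessing on directed graphs is studied by \citet{BHKL08}. It is a standard fact there that an acyclic set of players cannot coordinate its guesses, and the same idea appears in index coding \citep{BBJK11}. The leave-one-out analysis is that of \citet{HLW94}. To define a concept away from the players' views we use one of two known devices. One is a common default label, as in the minimal disambiguation of \citet{HMW24}. The other is a label that names the concept, as in \citet{DSBS15} and \citet{Pab24}. Tournaments have been used for other purposes in learning theory, for example by \citet{Simon22} and \citet{Hou26}. To our knowledge, the classes below and their use against compression are new.

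\subsection{Uniform Convergence}
Given a shattered set, \citet{HMW24} show that the number of realizable labelings of its $N$ points is exponentially larger than $k^N$, and that this is incompatible with learnability. We follow this plan, with entropy in place of cardinality. The lower bound then becomes the chain rule. The upper bound comes straight from the learner, by the list form of Fano's inequality.

\section{Sample Compression Proofs}\label{sec:compression}
We define the classes in Section~\ref{sec:construction}, learn them in Section~\ref{sec:learn}, and rule out compression in Section~\ref{sec:main}. Section~\ref{sec:size} contains refinements that the theorems do not need.

\subsection{The Construction}\label{sec:construction}
A \emph{tournament} is a loopless directed graph with exactly one arc between any two distinct vertices. We read $u\to v$ as ``$u$ sees $v$''. Let $\X$ be the countable set of pairs $(v,f)$, where $v\in\N$ and $f$ is a function from a finite subset of $\N$ to $\N$.

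\begin{definition}[Games and Views]
A \emph{game} $G=(T,g)$ consists of a tournament $T$ on a finite set $V\subset\N$ of \emph{players} and a coloring $g:V\to\N$. The \emph{view} of a player $v$ and the \emph{sample} of the game are
\[
x_v=\bigl(v,\;g|_{\{u\,:\,v\to u\}}\bigr)\in\X,
\qquad
S_G=\bigl((x_v,g(v))\bigr)_{v\in V}.
\]
For a label $z$, the concept $c_{G,z}$ maps each view $x_v$ to $g(v)$, and every other point of $\X$ to $z$.
\end{definition}

Give each of the countably many games $G$ its own label $\langle G\rangle\notin\N$, called its \emph{name}. Our classes are
\[
\C_k=\{c_{G,0} : G\text{ is a game with colors in }\{0,\dots,k\}\},
\qquad
\C_\infty=\{c_{G,\langle G\rangle} : G\text{ is a game}\}.
\]

\subsection{Learnability}\label{sec:learn}
\begin{lemma}\label{l:learn}
There are a $2$-list rule for $\C_k$ and a $1$-list rule for $\C_\infty$ whose expected error, given $n$ examples from a realizable distribution, is at most $\frac1{n+1}$.
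\end{lemma}
\begin{proof}
Say that an example $((u,f),y)$ \emph{reports} the color $y$ for $u$, and the color $f(v)$ for each $v$ in the domain of $f$. Since the players of a game $G$ form a tournament, we have:
\begin{itemize}
\item[$(*)$] The examples of $S_G$ report only true colors. Of any two of them, equal or not, one reports the color of the other's player.
\end{itemize}
Given a realizable training sample, the rules predict at a point $(v,f)$ as follows.
\begin{itemize}
\item For $\C_k$, output $\{0,a\}$, where $a$ is the first color reported for $v$ by a training example with a nonzero label.
\item For $\C_\infty$, if some training label is a name $\langle G\rangle$, predict according to $c_{G,\langle G\rangle}$. Otherwise output the first color $a$ reported for $v$ by a training example.
\end{itemize}
In both rules, take $a=0$ if there is no such report.

Consider $n+1$ examples labeled by a concept of the class, and let $G$ be its game. Call an index $i$ \emph{bad} if the rule, trained on the other $n$ examples, errs on the $i$th. We claim that at most one index is bad.

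For $\C_k$, a bad index has a nonzero label, and all examples with nonzero labels belong to $S_G$. By $(*)$, of any two such indices at least one is not bad. For $\C_\infty$, if some index has the label $\langle G\rangle$ then no other index is bad. Otherwise all the examples belong to $S_G$, and $(*)$ applies again.

When the $n+1$ examples are i.i.d., all indices are equally likely to be bad. The expected error is the probability that the last one is bad, so it is at most $\frac1{n+1}$.
\end{proof}

\subsection{Impossibility of List Sample Compression}\label{sec:main}
We include the proof of the one classical fact that we need.

\begin{lemma}[\citealp{Erdos63}]\label{l:erdos}
Let $d\ge1$ and $t=4d^22^d$. There is a tournament on $[t]$ in which, for all $a_1,\dots,a_d\in[t]$, some vertex $b$ satisfies $b\to a_1,\dots,b\to a_d$.
\end{lemma}
\begin{proof}
Orient the pairs by independent fair coins. A given $d$-tuple has no such $b$ with probability at most $(1-2^{-d})^{t-d}\le e^{-(t-d)/2^d}<e^{-3d^2}$. There are $t^d\le e^{3d^2}$ tuples, so some orientation works for all of them.
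\end{proof}

\begin{lemma}[Main Lemma]\label{l:main}
Let $k,d,m\ge1$ and $t=4d^22^d$, and suppose that
\begin{equation}\label{eq:union}
(tm)^d\Bigl(\frac{k}{k+1}\Bigr)^m<1.
\end{equation}
Let $\rho$ map samples to $k$-list functions, over any label space containing $\{0,\dots,k\}$. Then there is a game $G$ with $tm$ players and colors in $\{0,\dots,k\}$ such that no $d$-tuple $S'$ of examples of $S_G$ makes $\rho(S')$ consistent with $S_G$.
\end{lemma}
\begin{proof}
Start from the tournament of Lemma~\ref{l:erdos}. The players are the pairs $(a,i)\in[t]\times[m]$, numbered in any fixed way, and
\[
(a,i)\to(a',i')\quad\Longleftrightarrow\quad a\to a',\ \text{ or }\ a=a'\text{ and }i>i'.
\]
This is a tournament. Call $\{a\}\times[m]$ the \emph{queue} $a$. Choose the colors independently and uniformly from $\{0,\dots,k\}$, and let $G$ be the resulting game.

Fix a $d$-tuple of players $(a_1,i_1),\dots,(a_d,i_d)$. Let $S'$ be the tuple of their examples, and let $h=\rho(S')$. Choose $b$ with $b\to a_j$ for all $j$. None of these $d$ players belongs to queue $b$ or sees a member of it. Hence $S'$, and with it $h$, is determined by the colors outside queue $b$.

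Reveal those colors first, and then the colors of $(b,1),\dots,(b,m)$ in this order. Within her queue, the player $v=(b,i)$ sees only earlier players. So her view $x_v$, and therefore the list $h(x_v)$, is determined before her color is revealed. Conditionally on everything revealed so far, her color lies in this list with probability at most $\frac{k}{k+1}$. Thus
\[
\Pr\bigl[h\text{ is consistent with }S_G\bigr]\le\Bigl(\frac{k}{k+1}\Bigr)^m .
\]
There are $(tm)^d$ tuples of players. By~\eqref{eq:union} and a union bound, some coloring makes all of them fail.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:finite} and~\ref{t:infinite}]
Learnability is Lemma~\ref{l:learn}. For any $k$ and $d$, inequality~\eqref{eq:union} holds once $m$ is large enough. The sample $S_G$ of Lemma~\ref{l:main} is realizable by both $\C_k$ and $\C_\infty$, so neither class has a $k$-list sample compression scheme of size $d$.
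\end{proof}

\subsection{Variable Size Compression}\label{sec:size}
\begin{proposition}[Optimal Compression Size]\label{p:size}
Fix $k\ge1$. Every $k$-list scheme of variable size $d(n)$ for $\C_k$ or $\C_\infty$ satisfies
\[
d(n)\ge\log n-4\log\log n-O_k(1).
\]
Conversely, $\C_k$ has a $2$-list scheme, and $\C_\infty$ a $1$-list scheme, of size $\lfloor\log(n+1)\rfloor$.
\end{proposition}
\begin{proof}
For the lower bound we may assume $d=d(n)\le\log n$. Put $t=4d^22^d$ and $m=\lfloor(k+1)d\ln n\rfloor+1$. If $tm\le n$, then the left side of~\eqref{eq:union} is at most $n^de^{-m/(k+1)}<1$. The sample of Lemma~\ref{l:main}, extended to length $n$ by repetitions, then defeats the scheme. Hence $n<tm=O_k(2^d\log^4n)$, as required.

For the upper bound, let $\rho$ be the rule of Lemma~\ref{l:learn}. If some label in the sample is a name, keep that example. Otherwise consider the $r\le n$ players whose examples occur in the sample, ignoring examples labeled $0$ in the case of $\C_k$. If $r>0$, one of them sees at least $(r-1)/2$ of the others. Keep her example, remove her and the players she sees, and repeat. Each step at least halves $r+1$, so there are at most $\log(n+1)$ steps. Pad the kept tuple with arbitrary examples of the sample. The color of each of the $r$ players is reported by a kept example, so the reconstruction is consistent by $(*)$.
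\end{proof}

\begin{remark}[Side Information]
Some definitions let the compressor send $s$ additional bits. This multiplies the left side of~\eqref{eq:union} by $2^s$, which is offset by adding $(k+1)s$ to $m$ in the last proof. So Theorems~\ref{t:finite} and~\ref{t:infinite} are unaffected by bounded side information, and $(1-o(1))\log n$ examples are needed even when $s=n^{o(1)}$.
\end{remark}

\begin{remark}[Partial Concepts]
Use the colors $\{0,1\}$ and leave each concept undefined away from its views. If a concept is defined at two distinct points, then one of them records a color for the other's player, and every concept defined at both must use that color. So this partial class has VC dimension $1$. By Lemma~\ref{l:main} with $k=1$ it has no finite compression scheme. This gives an elementary proof of the corresponding result of \citet{AHHM21}.
\end{remark}

\section{Uniform Convergence Proofs}\label{sec:uc}
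We use basic properties of Shannon entropy $H$ and the theorem of \citet{VC71}, under the usual measurability conventions. That theorem says that for a class of binary functions of finite VC dimension, the expected largest gap between empirical and true means tends to $0$, uniformly over all distributions.

\begin{proof}[Proof of Theorem~\ref{t:uc}]
Under uniform convergence, minimizing the empirical loss is an agnostic learner, and agnostic learnability implies learnability by definition. So let $\A$ be a $k$-list PAC learner for $\C$. It suffices to show that the loss functions $(x,y)\mapsto1[y\notin c(x)]$, for $c\in\C$, have finite VC dimension.

Let $q=|\Y|$ and $\varphi(e)=H_2(e)+e\log q$, where $H_2$ is the binary entropy function. The function $\varphi$ is concave, increases on $[0,\frac12]$, and tends to $0$ at $0$. Fix $n$ for which the guarantee $\eps_n$ of $\A$ satisfies $\eps_n\le\frac12$ and $\varphi(\eps_n)\le\frac1{4k}$.

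In a shattered set of examples each point occurs at most $k$ times, because some concept is consistent with the whole set. It is therefore enough to bound the size $N$ of a shattered set $(x_1,p_1),\dots,(x_N,p_N)$ with distinct $x_i$. For each $b\in\{0,1\}^N$ choose $c_b\in\C$ such that $p_i\in c_b(x_i)$ exactly when $b_i=1$. Draw $B\in\{0,1\}^N$ uniformly, and then draw labels $W_i\in c_B(x_i)$ uniformly and independently. We estimate the entropy of $W=(W_1,\dots,W_N)$ in two ways.

\emph{Lower bound.} The event $W_i=p_i$ has probability $\frac1{2k}$ and forces $B_i=1$. Hence $H(B\mid W)\le\sum_iH(B_i\mid W_i)\le N(1-\frac1{2k})$, and
\[
H(W)=H(B)+H(W\mid B)-H(B\mid W)\ge N\log k+\frac{N}{2k}.
\]

\emph{Upper bound.} Draw $I\in[N]^n$ uniformly and independently of $(B,W)$. Let $Z=(I,W_{I_1},\dots,W_{I_n})$, and let $h$ be the output of $\A$ on the examples $(x_{I_j},W_{I_j})$, $j\in[n]$. Then $h$ is a function of $Z$. Put $e_i=\Pr[W_i\notin h(x_i)]$. Given $(B,W)$, the training examples are i.i.d.\ from the uniform distribution on $\{(x_i,W_i)\}_{i\in[N]}$, on which $c_B$ has loss $0$. So the average of the $e_i$ is at most $\eps_n$.

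Given $Z$, we can specify $W_i$ by saying whether it lies in $h(x_i)$, and then naming one of $k$ labels if it does, or one of at most $q$ if it does not. Thus $H(W_i\mid Z)\le\log k+\varphi(e_i)$. By concavity of $\varphi$,
\[
H(W)=H(W\mid I)\le n\log q+\sum_{i=1}^NH(W_i\mid Z)\le n\log q+N\log k+\frac{N}{4k}.
\]
The two bounds give $N\le4kn\log q$.
\end{proof}

\section{Covers and an Open Question}\label{sec:open}
The earlier proofs establish an intermediate fact that ours bypasses: some learnable partial classes have no covers of polynomial size. Our argument does not show this, because its random samples range over a domain that is exponentially larger than the number of players.

\begin{open}
Is there a comparably elementary construction of a binary partial concept class of finite VC dimension whose restrictions to $n$ points require disambiguations of size $n^{\omega(1)}$?
\end{open}

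\end{document}
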